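# Almost No Common Routes: Worst-Case Agreement between Flow Matching and Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching (FM) and Optimal Transport (OT) can have nearly equal costs and still send a noise sample to different data points. Han and Lee quantified this near a square of four atoms, where the disagreement is small. How large can it become? We study exact FM with the independent coupling, a Gaussian source and $n$ equally weighted atoms. In every dimension, FM and OT choose the same atom with probability at least $n^{-n^2-1}$. Conversely, for every $\varepsilon>0$ there are $c>0$ and $n_0$ such that, for each multiple $n$ of $n_0$, some planar target of unit variance has excess cost at most $\varepsilon$ and agreement at most $n^{-cn^2}$. The lower bound is thus sharp up to the constant in the exponent, even at nearly optimal cost. The examples are hierarchically clustered.

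**Keywords:** Flow Matching, Semi-Discrete Optimal Transport, Routing

## 1. Introduction

Flow Matching (FM) turns noise into data by integrating a velocity field [2, 3]. For a finite target, the exact field sends almost every noise sample to one atom. Quadratic Optimal Transport (OT) gives a second assignment with the same marginals and the smallest cost.

Han and Lee [1] compare these assignments through the routing disagreement $D$, the probability that they choose different atoms, and the excess cost $\Delta C$ of FM. They rotate one vertex of a square by an angle $\theta$. Under three regularity assumptions, they obtain $D\asymp|\theta|$ and $\Delta C\asymp\theta^2$. In their example, most samples are still routed identically.

This raises an extremal question: **With $n$ equally weighted atoms and nearly optimal cost, how rarely can FM and OT agree?**

A natural benchmark is $1/n$, the agreement of two independent assignments. The answer is far smaller.

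(i) We prove that **some agreement is unavoidable**. For any $n\ge2$ distinct, equally weighted atoms in any dimension, $1-D\ge n^{-n^2-1}$ (Theorem 1).

(ii) We show that **this order is attained in the plane at nearly optimal cost**. For every $\varepsilon>0$ and every multiple $n$ of an integer $n_0(\varepsilon)$, we construct a unit-variance target with $\Delta C\le\varepsilon$ and $1-D\le n^{-c(\varepsilon)n^2}$ (Theorem 2).

Both results concern the exact flow from Gaussian noise under the independent coupling. Neither assumes any regularity of the routing boundaries.

## 2. Related Work

**Optimal Transport for Flow Matching.** Minibatch OT couplings are used to straighten FM trajectories [4, 5]. For a finite target, the resulting cells approach the OT cells as the batch size grows [6]. We study the independent coupling, whose routing is the oracle used in [1].

**Geometric Difference between FM and OT.** Flows of this type need not be optimal [7, 8]. Pierret et al. [9] prove that FM cells are open and simply connected. They also give four atoms whose FM and OT cells differ in convexity, boundedness and adjacency. Their work and [1] are the closest to ours. To our knowledge, neither a universal lower bound on the agreement nor an example with agreement below $1/n$ has been published.

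**Tools.** Late-time capture by an atom, which underlies Lemma 1, is known [9, 10, 11]. Separating scales to make OT recursive is an idea of Carlier, Galichon and Santambrogio [12]. We apply it to FM and OT together. Our lower bound uses a covering theorem of Bezdek and Schneider [13].

## 3. Proposed Method

Section 3.1 describes the flow through the noise that remains when it reaches an atom. Section 3.2 shows that FM and OT must agree somewhere at distance about $n\sqrt{\log n}$ from the origin.

We then remove essentially all agreement inside a ball with radius of that order. Section 3.3 reduces clustered targets to trees of explicit cuts. Section 3.4 chooses four cluster centers. Section 3.5 removes agreement in bounded regions and strips, and Section 3.6 treats the remaining wedges. Section 3.7 assembles the example.

### 3.1 Setup

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $Z\sim\gamma$. Write $\varphi$ and $\Phi$ for the one-dimensional density and distribution function, and $\bar\Phi=1-\Phi$. We use three standard facts:

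- $\Phi$ and $\bar\Phi$ are log-concave.
- $2\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$.
- $\bar\Phi(s-a)/\bar\Phi(s)\to\infty$ as $s\to\infty$, for fixed $a>0$.

A target is $\nu=\sum_iw_i\delta_{a_i}$, with distinct atoms and positive weights. Unequal weights occur only in intermediate steps. The OT cells are
$$L_i=\{z:\langle z,a_i\rangle-\psi_i\ge\langle z,a_j\rangle-\psi_j\ \text{for all }j\},$$
with potentials chosen so that $\gamma(L_i)=w_i$.

Let $x_t$ be the exact FM trajectory from $z$, for linear interpolation between independent samples of $\gamma$ and $\nu$. As in [1], we rescale it by $u=t/(1-t)$ and $y=x_t/(1-t)$. Then
$$y'=\sum_jp_ja_j,\qquad p_j\propto w_je^{-|y-ua_j|^2/2},\qquad y(0)=z,\tag{1}$$
where $\sum_jp_j=1$. For $z=Z$, the law of $y(u)$ is $\sum_jw_j\mathcal N(ua_j,I)$.

Fix $i$ and put $\eta=y-ua_i$ and $b_j=a_j-a_i$. Then
$$\eta'=\sum_jp_jb_j,\qquad\frac{p_j}{p_i}=\frac{w_j}{w_i}\exp\Big(u\langle\eta,b_j\rangle-\frac{u^2|b_j|^2}{2}\Big).\tag{2}$$
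Let $F_i$ be the set of $z$ for which $\eta$ converges. We call the limit $\xi_i(z)$ the *chart* of $F_i$.

**Lemma 1.** *Outside $F_i$ we have $|\eta|\to\infty$. The sets $F_i$ are open and disjoint, and $\gamma(F_i)=w_i$. The chart $\xi_i$ is real analytic and pushes $\gamma(\cdot\mid F_i)$ to $\gamma$. Also $|\xi_i(z)|\to\infty$ when $z$ tends to a point of $\partial F_i$.*

*Proof.* For each $K$ there is $u_K\ge1$ such that, for $u\ge u_K$, the field in (2) is holomorphic and bounded by $e^{-u}$ on the complex ball $|\eta|\le K+2$. Suppose $|\eta(u)|\le K$ at one time $u\ge u_K$. Then $\eta$ stays within $1/2$ of that value on all of $[u_K,\infty)$, and it converges. We call this *capture*.

Capture gives the first claim and openness. It gives analyticity, since uniform limits of holomorphic maps are holomorphic. If $z_k\to z$ with $\xi_i(z_k)$ bounded, it also shows that $z$ is captured, so $z\notin\partial F_i$.

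Finally, let $f$ be continuous with compact support. Then $f(\eta(u))\to f(\xi_i)\mathbf 1_{F_i}$ pointwise, while the law of $y(u)$ gives $\mathbb Ef(\eta(u))\to w_i\int f\,d\gamma$. ∎

On $F_i$ we have $x_t\to a_i$. For the cost $\frac12\mathbb E|Z-T(Z)|^2$, the two quantities of [1] are therefore
$$D=1-\sum_i\gamma(F_i\cap L_i),\qquad\Delta C=\mathbb E\langle Z,T_{\rm OT}(Z)-T_{\rm FM}(Z)\rangle .$$
Translating or dilating the target changes neither family of cells. The excess cost is translation invariant and scales linearly.

**A two-atom invariant.** For $j\ne i$, put $\ell=|b_j|$, $\zeta=\langle\eta,b_j\rangle/\ell$ and $\omega=w_j/(w_i+w_j)$. Define
$$H=(1-\omega)\bar\Phi(\zeta)+\omega\bar\Phi(\zeta-\ell u).$$
With $g=(1-\omega)\varphi(\zeta)+\omega\varphi(\zeta-\ell u)\in(0,1)$, differentiation gives
$$H'=g\Big(\frac{\ell p_j}{p_i+p_j}-\zeta'\Big).\tag{3}$$
If $H\ge\omega+c$ with $c>0$, then $\bar\Phi(\zeta)\ge c$, which bounds $\zeta$ from above. For a two-atom target, $H$ is constant.

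### 3.2 Agreement that no target can avoid

**Lemma 2.** *Let $w_i<1$ and $\lambda_i=\sqrt{2\log(1/w_i)}$. If $\langle z,b_j\rangle<-\lambda_i|b_j|$ for all $j\ne i$, then $z\in F_i\cap L_i$ and $|\xi_i(z)-z|\le\lambda_i$.*

*Proof.* The cell $L_i$ is an intersection of half-spaces $\{\langle z,b_j\rangle\le\rho_j|b_j|\}$. Each has measure at least $w_i$, so $\rho_j\ge-\lambda_i$. Hence $z\in L_i$.

Choose $\lambda>\lambda_i$ with $\langle z,b_j\rangle\le-\lambda|b_j|$ for all $j$. Put $\Lambda(u)=\int_0^u\sum_jp_j|b_j|$, so that $|\eta-z|\le\Lambda$. By (2) and Jensen's inequality,
$$(-\log p_i)'=\sum_jp_j\langle\eta,b_j\rangle-u\Big(\sum_jp_j|b_j|^2-\Big|\sum_jp_jb_j\Big|^2\Big)\le-(\lambda-\Lambda)\Lambda'.$$
Integration gives $0\le\lambda_i^2/2-\lambda\Lambda+\Lambda^2/2$. This fails at $\Lambda=\lambda_i$. So $\Lambda<\lambda_i$ at all times, and $\eta$ converges. ∎

We need a direction along which Lemma 2 soon applies. The Bezdek–Schneider theorem [13] supplies one. Suppose finitely many closed convex cones cover $\mathbb R^d$, $d\ge3$, each having nonempty interior and none equal to $\mathbb R^d$. Then the spherical inradii of their intersections with the unit sphere sum to at least $\pi$.

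**Theorem 1.** *For any $n\ge2$ distinct, equally weighted atoms in $\mathbb R^d$,*
$$1-D\ge n^{-n^2-1}.$$

*Proof.* Appending zero coordinates to the atoms does not change $D$, so assume $d\ge3$. The normal cones at the vertices of the convex hull cover $\mathbb R^d$. One of them, at $a_i$ say, contains a cap of radius $\pi/n$. Its center $e$ satisfies
$$\langle e,b_j\rangle\le-\sin(\pi/n)|b_j|\le-2|b_j|/n .$$

Put $\lambda=\sqrt{2\log n}$, $z_0=n\lambda e$ and $E=\{z:|\langle z,b_j\rangle|<\lambda|b_j|\text{ for all }j\ne i\}$. A union bound gives $\gamma(E)\ge1-(n-1)/n=1/n$. By Lemma 2, $z_0+E\subset F_i\cap L_i$. Since $E$ is symmetric,
$$\gamma(z_0+E)=e^{-|z_0|^2/2}\int_E\cosh\langle z,z_0\rangle\,d\gamma\ge n^{-n^2-1}.\qquad∎$$

**Separated atoms agree more often.** Suppose the atoms lie on the unit sphere at mutual distances at least $\delta$. Then $\langle a_i,b_j\rangle\le-\delta|b_j|/2$. The same proof works for every $i$ with $z_0=4\lambda a_i/\delta$, and gives $1-D\ge n^{-16/\delta^2}$.

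### 3.3 Clustered targets as trees of cuts

From now on $d=2$. A *state* $(L,F,\xi)$ consists of:

- a closed convex polygon $L$, possibly unbounded;
- an open set $F$ with the same positive *mass* $\gamma(F)=\gamma(L)$;
- an analytic chart $\xi:F\to\mathbb R^2$ that pushes $\gamma(\cdot\mid F)$ to $\gamma$.

Its *overlap* is $L\cap F$. Each atom of a target has the state $(L_i,F_i,\xi_i)$.

A *cut* $(v,\mu)$ has a unit normal $v$ and a rational $\mu\in(0,1)$. It splits a state into an upper child ($+$) and a lower child ($-$). Define $\rho$ and $\tau$ by
$$\gamma(L\cap\{\langle z,v\rangle\ge\rho\})=\mu\gamma(L),\qquad\bar\Phi(\tau)=\mu,$$
and set
$$L^\pm=L\cap\{\pm(\langle z,v\rangle-\rho)\ge0\},\qquad F^\pm=\{z\in F:\pm(\langle\xi(z),v\rangle-\tau)>0\}.$$
The chart $\xi^\pm$ keeps the component of $\xi$ orthogonal to $v$. It replaces $s=\langle\xi,v\rangle$ by $s^\pm$, where
$$\bar\Phi(s^+)=\bar\Phi(s)/\mu,\qquad\Phi(s^-)=\Phi(s)/(1-\mu).\tag{4}$$
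Thus $s^+<s$ and $s^->s$. Each shift is bounded where $|s-\tau|\ge1$ and tends to $0$ as $|s|\to\infty$.

A child's overlap lies in its parent's overlap. A state is *separable* if some finite tree of cuts gives every leaf an empty overlap.

For a fixed $v$, define the FM and OT quantiles
$$q(z)=\Phi(\langle\xi(z),v\rangle),\qquad\hat q(z)=\gamma\big(\langle Z,v\rangle\le\langle z,v\rangle\,\big|\,Z\in L\big).$$
Repeated cuts with normal $v$ realize any partition of $[0,1]$ into intervals $I$ with rational endpoints. We call the pieces *slabs*. On the overlap of the slab $I$, both $q$ and $\hat q$ lie in $I$.

**Lemma 3.** *Attach a finite tree of cuts to the state of each atom $a_i$ of a target. For every $\epsilon>0$, there is a target with one atom per leaf, weighted by the leaf's mass and within $\epsilon$ of its ancestor $a_i$. Its FM and OT cells differ from the sets $F$ and $L$ of the leaves by total measure at most $\epsilon$.*

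*Proof.* Replace each $a_i$ by a cluster $a_i+\epsilon\nu_i$ of total weight $w_i$, where $\nu_i$ is any finite target. We first find the limits of both routings as $\epsilon\to0$.

*FM chooses cluster $i$ on $F_i$, then applies the FM routing of $\nu_i$ to $\xi_i(z)$.* By Lemma 1, almost every $z$ lies in some $F_i$, with $\xi_i(z)$ in an FM cell of $\nu_i$. Let $R$ bound the atoms of all $\nu_j$, and fix a large $u_0$. For small $\epsilon$, the point $\eta^\epsilon(u_0)=y^\epsilon(u_0)-u_0a_i$ is close to $\xi_i(z)$.

While $u\ge u_0$ and $|\eta^\epsilon|\le|\xi_i(z)|+2+\epsilon Ru$, the other clusters have posterior weight at most $e^{-u}$. The speed of $\eta^\epsilon$ is then at most $\epsilon R+O(e^{-u})$, so the bound persists. In the time variable $\epsilon u$, the path $\eta^\epsilon$ therefore solves (1) for $\nu_i$, up to a forcing term of total integral $O(e^{-u_0})$. By Grönwall's inequality it follows the trajectory from $\xi_i(z)$ until that trajectory is captured. The capture estimate tolerates this small forcing, so both paths reach the same atom.

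*OT chooses cluster $i$ on $L_i$, then transports the conditional source optimally to $\nu_i$.* This holds for any source $\gamma(\cdot\mid L)$. By stability of optimal plans [14, Thm. 5.20], every weak limit assigns the clusters optimally. The restriction of an optimal plan to one cluster is optimal [14, Thm. 4.6], and stays so when the cluster is translated and dilated. So the limit is also optimal within each cluster. These optimal plans are unique and given by maps. Hence the routings converge in measure.

By (3), a cut describes exactly the cells and charts of the target $(1-\mu)\delta_0+\mu\delta_v$. Induction on the depth now realizes each tree, with arbitrarily small error, by a target $\nu_i$. Small errors in a subtree stay small because charts preserve Gaussian measure. One more application of the two limits finishes the proof. ∎

### 3.4 Four atoms whose boundaries all shift the same way

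Call a state *tame* if the following two conditions hold.

- The full lines contained in $F$ have only finitely many directions.
- There is a finite set $S$ of unit vectors such that, whenever $z\in F$ tends to a point of $\partial F$, we have $|\xi(z)|\to\infty$ and all limit points of $\xi(z)/|\xi(z)|$ lie in $S$.

If $v$ is orthogonal to no element of $S$, a cut with normal $v$ has tame children, with the set $S\cup\{\pm v\}$. Indeed, at an old boundary point the shift (4) tends to $0$. At a new one, the chart diverges along $\pm v$.

Suppose $L$ has two unbounded edges, and call one of them *exposed*. Write $e$ for its direction, $m$ for its inward unit normal, and $x(z)$ for the distance to its line. The state is *good* if it is tame, no element of $S$ is orthogonal to $m$, no vertex of $L$ lies on $\partial F$, and there is $K$ such that all $z\in L$ with $|z|\ge K$ satisfy:

- **(a)** If $x(z)\le1/K$, then $z\notin F$.
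- **(b)** If $x(z)\ge K$, then $z\in F$ and $|\xi(z)-z|\le K$.
- **(c)** If $z\in F$, then $|\xi(z)-z+\lambda m|\le K$ for some $\lambda\ge0$.

Far from the origin, $F$ thus avoids one edge of $L$ and, if the edges diverge, covers the other. We obtain this from a weighted parallelogram:
$$A=(1,0),\quad B=(2,\tfrac1{10}),\qquad\nu_w=(\tfrac12-w)(\delta_A+\delta_{-A})+w(\delta_B+\delta_{-B}).$$

**Lemma 4.** *For all small $w>0$, the states of $\pm A$ are good. Those of $\pm B$ satisfy every condition except possibly (c), and in its place*
$$|\xi(z)-z|\le K\langle z-\xi(z),m\rangle\quad\text{on }F.\tag{5}$$
*Moreover, $\Delta C(\nu_w)\to0$ as $w\to0$.*

*Proof.* **OT response.** By symmetry the potentials are $0$ at $\pm A$ and $\psi$ at $\pm B$, with $\psi\to\infty$ as $w\to0$. Then
$$L_B=\{\langle z,B-A\rangle\ge\psi,\ \langle z,B+A\rangle\ge\psi\}.$$
The only vertices of the four cells are $\pm z_*$, where $z_*=(0,10\psi)$. The boundaries of $L_B$ with $L_A$ and $L_{-A}$ have offsets
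$$\rho_1=\psi/|B-A|,\qquad\rho_2=\psi/|B+A|<\rho_1/2 .$$

The cell $L_B$ lies in the half-plane $\{\langle z,B-A\rangle\ge\psi\}$. It contains the part of that half-plane where $\langle z,A\rangle\ge0$, which has more than half of its measure. Hence $w\le\bar\Phi(\rho_1)<2w$. With $s_*=\bar\Phi^{-1}(2w)$, for small $w$ we get
$$\rho_2<s_*<\rho_1.\tag{6}$$

**FM response at infinity.** Let $a_ia_j$ be an edge of the parallelogram with outer unit normal $f$, and use the notation of (3). Consider $z=s\,b_j/\ell+rf$, where $s$ ranges over a bounded set on which $\bar\Phi(s)\ge\omega+2c$ for some $c>0$. We claim that for large $r$, we have $z\in F_i$ and $|\xi_i(z)-z|$ is bounded independently of $r$.

Fix a large $K'$. As long as $|\eta-z|\le K'$, the other two atoms have weights $O(e^{-c'ru})$, whose integrals are $O(1/r)$. By (3), $H=\bar\Phi(s)+O(1/r)\ge\omega+c$, so $\zeta\le\bar\Phi^{-1}(c)$. Up to $O(1/r)$, the vector $\eta-z$ is a nonnegative multiple of $b_j$. So $|\eta-z|$ never reaches $K'$, which proves the claim.

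**Conditions (a) and (b).** On both edges at $B$, the claim places the FM boundary asymptotically at offset $s_*$. By (6), far from the origin $F_B$ contains a strip around the boundary $L_A\cap L_B$, and $F_{-A}$ contains a strip around $L_{-A}\cap L_B$. By central symmetry, each cell has one edge covered by its own FM cell and one covered by its neighbor's. We call the latter exposed, which gives (a).

For (b), use Lemma 2 at points far from both edges, and the claim at points within a bounded distance of the other edge. Lemma 2 applies because every $b_j$ is a nonnegative combination of the outward normals of the two edges.

**Conditions (c) and (5).** For the atom $B$ we have $m=(A+B)/|A+B|$, and $\langle b_j,m\rangle<0$ for the other three atoms. Since $\xi-z$ is a nonnegative combination of the $b_j$, (5) follows.

For $A$, write
$$y'=(p_A-p_{-A})A+(p_B-p_{-B})B,\qquad\frac{p_{-A}}{p_A}=e^{-2u\langle y,A\rangle},\qquad\frac{p_{-B}}{p_B}=e^{-2u\langle y,B\rangle}.$$
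Since $\langle A,B\rangle>0$, both $\langle y,A\rangle$ and $\langle y,B\rangle$ increase strictly if the first starts nonnegative and the second positive.

The exposed edge of $L_A$ faces $B$, and $\langle e,A\rangle=\langle e,B\rangle>0$. So for distant $z$ within a bounded distance of that edge, $\int(p_{-A}+p_{-B})\,du=O(1/|z|)$. The rest of $\xi-z$ is a nonnegative multiple of $B-A$, which points along $-m$. Together with (b), this proves (c).

**Vertices.** The FM cells are open and disjoint, so it suffices to show $z_*\in F_A$. Use (3) with $a_i=A$ and $a_j=B$. Then $\omega=2w$ and $\zeta(0)=\rho_1$. Both remaining atoms decrease $\zeta$, so $\zeta'\le\ell p_B$ and $H$ is nondecreasing.

On $[0,1]$ we have $p_{-B}\le p_B\le4we^{\ell(\rho_1+\ell)}$, which tends to $0$ with $w$. Grönwall's inequality gives $y(1)=z_*+o(1)$. Hence $\zeta(1)<\rho_1-\frac12$, and
$$H(1)\ge(1-2w)\bar\Phi(\rho_1-\tfrac12)>2\bar\Phi(\rho_1)\ge\omega .$$
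So $\zeta$ is bounded above, and $p_B$ is integrable by (2). The monotonicity above makes $p_{-A}$ and $p_{-B}$ integrable too. Thus $z_*\in F_A$.

**Tameness.** By Lemma 2, the two ends of a line lie in different FM cells unless the line is orthogonal to some $a_j-a_k$.

Now let $z$ range over a bounded set and let $u\ge u_1$, with $u_1$ large. The point $y/u$ is within $O(1/u)$ of the parallelogram, so its vertical distance to each atom is at most $1/4$. Let $X$ be its abscissa. There are two cases.

- $X$ equals the abscissa of an atom $a_j$, or lies beyond an end atom $a_j$. Then $|y-ua_j|\le u/3$. While $|y-ua_j|\le0.4u$, all other weights are $O(e^{-u^2/10})$. So $z\in F_j$, and $y-ua_j$ moves by only $O(1)$ afterwards.
- $X$ lies between two consecutive abscissae. Then the other two atoms have weights $O(e^{-u^2/4})$.

For $z\in F_i$ we have $y/u\to a_i$. So $X$ stays in a single interval adjacent to $a_i$ until the first case occurs, if it ever does. Consequently $\xi_i(z)-z=\lambda(a_k-a_i)+O(1)$, with $\lambda\ge0$ and $a_k$ a neighbor in abscissa. By Lemma 1, the state is tame with $S=\{\pm A,\pm(B-A)/|B-A|\}$. None of these vectors is orthogonal to $m$.

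**Cost.** As $w\to0$, both maps converge almost everywhere to $\operatorname{sign}\langle z,A\rangle\,A$. For OT this follows from $\psi\to\infty$. For FM it follows from continuity on bounded time intervals and from capture at $\pm A$, which is uniform in $w$. Dominated convergence gives $\Delta C\to0$. ∎

### 3.5 Removing agreement in bounded regions and strips

In a thin slab, an OT cut sees essentially only the long direction, while the FM chart is still a full plane. This lets us move the two cuts separately.

**Lemma 5.** *Consider a tame state. For all but finitely many unit vectors $v$, the following holds. Suppose $\langle z,v\rangle\to\infty$ as $|z|\to\infty$ in $L$, and its minimizer on $L$ is not on $\partial F$. Then the lower child of every cut $(v,\mu)$ is separable. If also $L$ is unbounded and the overlap is bounded, the state itself is separable.*

*Proof.* Exclude the $v$ orthogonal to an element of $S$, to an edge of $L$, or to a line in $F$. Rotate so that $v=(1,0)$, and write $\xi=(\xi^1,\xi^2)$. Then $|\xi^1|\to\infty$ at $\partial F$.

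It suffices to show that each $q_0\in[0,1-\mu]$ has a neighborhood in which all slabs are separable. By compactness, a fine partition of $[0,1-\mu]$ then works. The last assertion follows by taking $\mu$ so small that $L^+$ misses the overlap.

Near the minimizer, either $F$ is absent or $q$ is bounded away from $0$. So slabs near $q_0=0$ have empty overlap.

**Reduction to finitely many points.** For $q_0>0$, let $J$ be the vertical segment $L\cap\{\hat q=q_0\}$. The set $\{z\in J\cap F:q(z)=q_0\}$ is compact. If it were infinite, analyticity would make $\xi^1$ constant on a component of the intersection of $F$ with the line through $J$. That component could have no finite endpoint, so $F$ would contain a vertical line.

The set is therefore finite, say $\{z_1,\dots,z_k\}$. As $I$ shrinks to $q_0$, the overlap of the slab $I$ can accumulate only at these points. Let $\sigma_l\in[0,1]$ be the quantile of $z_l$, from below, for the conditional Gaussian law on $J$. Let $h_l=\xi^2(z_l)$. The $\sigma_l$ are distinct.

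Fix a tree with no horizontal normal, and apply it to the shrinking slabs. Its OT leaves converge to subsegments of $J$. Each cut takes the top or bottom fraction of a segment, according to the sign of the vertical component of its normal. Its FM leaves are preimages of fixed sets $\Omega\subset\mathbb R^2$ under the slab's chart, whose second coordinate is $\xi^2$. So the tree separates all slabs near $q_0$ if it has this property:

$(*)$ For each $l$, every leaf whose closed limiting segment contains $z_l$ has its set $\Omega$ at positive distance from the line $\{\xi^2=h_l\}$.

First cut with normal $(0,1)$, at rational quantiles that avoid all the numbers $\sigma_l,\Phi(h_l)$ and separate their distinct values. This gives $(*)$ whenever $\sigma_l\ne\Phi(h_l)$. Each other point is alone in its piece. After renormalizing that piece, the point has $\sigma=\Phi(h)\in(0,1)$.

**Removing one coincidence.** Make three cuts.

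1. Use the normal $v_1=(\cos\vartheta,\sin\vartheta)$, with $\vartheta>0$ small, and a fraction $\mu_1<1-\sigma$. The point lies in the lower child, at quantile $\sigma'=\sigma/(1-\mu_1)>\sigma$.
2. Cut that child with normal $v_2=(1,-1)/\sqrt2$, removing the bottom fraction $\mu_2$ of the segment. For small $\mu_2$, the point lies in the lower child, at quantile $\sigma''=(\sigma'-\mu_2)/(1-\mu_2)>\sigma$.
3. Cut that child with normal $(0,1)$ and threshold $h'$, where $\sigma<\Phi(h')<\sigma''$. The point lies only in the upper child.

The numbers $\mu_1,\mu_2,h'$ do not depend on $\vartheta$. The set $\Omega$ of the last leaf is obtained from $\{\xi^2>h'\}$ by undoing cuts 2 and 1.

Undoing cut 2 moves points along $-v_2$, hence upward. It yields points $P$ with $P^2>h'$ and $P^1-P^2\le K_1$. By (4), undoing cut 1 moves $P$ along $-v_1$ by at most
$$K_2+\max(\langle P,v_1\rangle,0)\le K_3+2(P^2-h').$$
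The constants are independent of $\vartheta$. If $\sin\vartheta\le1/2$, the resulting height is at least $h'-K_3\sin\vartheta$. This exceeds $h$ for small $\vartheta$, which proves $(*)$. ∎

**Lemma 6.** *A good state whose unbounded edges are parallel is separable.*

*Proof.* Here $\langle z,m\rangle$ is bounded on $L$. Choose a rational $\mu'$ whose threshold satisfies $\tau'>\sup_L\langle z,m\rangle+K+1$.

Let $v=e\cos\beta-m\sin\beta$, with $\beta\in(0,\pi/2)$ outside the finitely many values excluded in Lemma 5. Make a cut $(v,\mu)$ with $\mu$ small. Its lower child is separable by that lemma. Its upper child is tame, and $L^+$ is the part of a strip where
$$\langle z,e\rangle\ge r+x(z)\tan\beta,$$
with $r\to\infty$ as $\mu\to0$. The conditional Gaussian mass of $L^+$ concentrates near $x=0$. So for small $\mu$, the OT line of the further cut $(m,\mu')$ is $\{x=x_0\}$ with $0<x_0<1/K$.

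By (a), the lower child of this second cut has empty overlap. For the upper child, let $|z|\to\infty$ in $L^+\cap F^+$. By (c), $\langle\xi,v\rangle\ge\langle z,v\rangle-K\to\infty$, so $\xi^+-\xi\to0$. Using (c) again,
$$\langle\xi^+,m\rangle\le\langle z,m\rangle+K+o(1)<\tau'.$$
The upper child therefore has bounded overlap. It is tame. For directions near $e$, its minimizing vertex lies on $\{x=x_0\}$, and is outside $\overline F$ by (a). Lemma 5 applies. ∎

### 3.6 Pushing agreement outward in wedges

We cut a wedge into $M$ sectors of equal mass. All the OT lines pass through one fixed point, while each FM threshold is of order $\sqrt{\log M}$. A sector of angle $O(1/M)$ can bridge this gap only at a radius of order at least $M\sqrt{\log M}$.

**Lemma 7.** *Let a good state have unbounded edges with directions $e$ (exposed) and $e'$, at an angle in $(0,\pi)$. Let $f$ be a unit vector in their cone, with $\alpha=\angle(f,e')\in(0,\pi/2)$ and $\angle(f,e)<\pi/2$. Let $v\perp f$ be the unit vector with $\langle v,e'\rangle>0$, and suppose it is orthogonal to no element of $S$. For all small rational $\mu$, the cut $(v,\mu)$ has these properties.*

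1. *Its lower child is good, with edge directions $e$ and $f$.*
2. *There are a rational $\delta\in(0,1)$, an integer $N$ and $c>0$ such that, for every large $M$, the upper child has a tree with $M+N$ leaves. Of these, $M$ have relative mass $\delta/M$ and overlap inside $\{|z|\ge cM\sqrt{\log M}\}$. The other $N$ have relative mass $(1-\delta)/N$ and empty overlap.*

*Proof.* **OT tails are lighter.** For large $r$, the set $W_r=L\cap\{\langle z,v\rangle\ge r\}$ is a wedge with directions $e',f$. Its apex is $z_r=z_0+re'/\sin\alpha$ for a fixed point $z_0$. Enlarge $K$ so that $|z_0|\le K$.

On $W_r$ we have $\langle z,e'\rangle\ge r/\sin\alpha-K$. Fix $\kappa\in(1,1/\sin\alpha)$. For large $r$, condition (b) applies throughout $W_r$, and
$$Q(r):=\gamma(W_r)/\gamma(L)\le\bar\Phi(\kappa r)\le\tfrac14\bar\Phi(r+K+1).\tag{7}$$
Take $\mu=Q(\rho)$ with $\rho$ so large that all this holds for $r\ge\rho$. Then $\tau\ge\rho+K+1$.

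**The lower child.** We have $\langle m,v\rangle=\cos\angle(f,e)>0$. By (c), each $z\in L^-\cap F$ with $|z|\ge K$ satisfies $\langle\xi,v\rangle\le\rho+K\le\tau-1$. So it lies in $F^-$, and its chart moves by a bounded amount. Hence (a)–(c) persist, and the new vertex $z_\rho$ lies in $F^-$. For small $\mu$, old vertices in $F$ also lie in $F^-$. The other old vertices remain outside $\overline{F^-}$. Tameness persists, which proves part 1.

**The upper child.** Let $z\in L^+\cap F^+$, and put $r=\langle z,v\rangle$ and $s=\langle\xi,v\rangle$. Then $s^+<s\le r+K$. Log-concavity and (7) give
$$\bar\Phi(s^++1)\ge\bar\Phi(s^+)\frac{\bar\Phi(s+1)}{\bar\Phi(s)}=\frac{\bar\Phi(s+1)}\mu\ge\frac{4Q(r)}\mu.\tag{8}$$

Choose $b>\rho$ so that $\delta=Q(b)/\mu$ is rational and
$$4\delta<\varphi(b'+1),\qquad b'=b+2K+1.\tag{9}$$
This is possible by (7), because $\kappa>1$.

Divide $W_b$ into $M$ sectors of equal Gaussian mass with apex $z_b$. The mass per unit angle is bounded below, so each sector has angle at most $K'/M$, with $K'$ independent of $M$. Remove the sectors one at a time, starting at the edge with direction $e'$. These are the upper children of successive cuts $(v_k,\mu_k)$ whose OT lines pass through $z_b$. They satisfy
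$$\mu_k\le2\delta/M,\qquad\langle v_k,v\rangle>0,\qquad\langle z_b,v_k\rangle\le b+K .$$
Since $\xi^+-\xi$ points along $-v$, we also have $\langle\xi^+,v_k\rangle\le\langle z,v_k\rangle+K$.

**The chart barely moves.** We claim that if $z$ lies in the lower OT child of the first $k$ cuts, then it lies in the lower FM child too, and its chart is within $k/M$ of $\xi^+(z)$.

By induction, its chart coordinate $s$ along $v_k$, just before cut $k$, is at most $b'$. On $(-\infty,b'+1]$ we have $(\log\Phi)'\ge\varphi(b'+1)$. By (9),
$$\log\Phi(s+1/M)-\log\Phi(s)>4\delta/M\ge-\log(1-\mu_k).$$
So $s<\tau_k$, and $s^--s<1/M$ by (4). This proves the claim.

**The sectors.** Let $z$ be in the overlap of sector $k$. It survived the first $k-1$ cuts, and $\langle z-z_b,v_k\rangle\le K'|z-z_b|/M$. For large $M$,
$$\sqrt{\log M}\le\tau_k<\langle z,v_k\rangle+K+1\le b'+K'|z-z_b|/M .$$
Hence $|z|\ge cM\sqrt{\log M}$.

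**The remainder.** Its polygon is $L^+\cap\{\langle z,v\rangle\le b\}$. Consider its quantiles in direction $v$. On its overlap, the claim and (8) give
$$1-q\ge\bar\Phi(s^++1)\ge\bar\Phi(b'),\qquad1-\hat q\le\frac{2Q(r)}\mu\le\tfrac12\bar\Phi(s^++1).$$
Thus $\hat q-q\ge\bar\Phi(b')/2$. For any integer $N>2/\bar\Phi(b')$, all $N$ equal slabs have empty overlap. ∎

### 3.7 Separation result

**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and an integer $n_0$ with the following property. For every positive multiple $n$ of $n_0$, there are $n$ distinct, equally weighted atoms in $\mathbb R^2$, with $\sum_ia_i=0$ and $\frac1n\sum_i|a_i|^2=1$, such that*
$$\Delta C\le\varepsilon,\qquad1-D\le n^{-cn^2}.$$

*Proof.* Fix a rational $w$ for which Lemma 4 holds and $\Delta C(\nu_w)<\varepsilon$. We build a tree on each of the four states.

**Making the states of $\pm B$ good.** Apply the cut $(m,1-\mu)$ with $\mu$ small. As $\mu\to0$, its OT line tends to the exposed edge and $\tau\to-\infty$. Both children are tame. Their vertices are near $\pm z_*$, hence outside $\overline F$.

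The lower child is a thin half-strip. Its overlap is bounded by (a), so it is separable by Lemma 5.

The upper child inherits (a). It inherits (b), because the points in (b) have $\langle\xi,m\rangle\ge\tau+1$ for small $\mu$. At points of its overlap with $x\le K$, the inequality $\langle\xi,m\rangle>\tau$ and (5) bound $|\xi-z|$. Since $\xi^+-\xi$ points along $-m$, condition (c) follows. We now have four good states.

**Two wedges and a strip.** In each state, the angle between the unbounded edges lies in $(0,\pi)$. Apply Lemma 7 with a generic $f$ near the bisector. Apply it again to the lower child, with $f=e$ and $v=m$. The last lower child has parallel edges and is separable by Lemma 6.

**Counting atoms.** We have obtained eight wedges and finitely many separable states. Fix separating trees for the latter, and fix $\delta$ and $N$ for each wedge. None of these choices depends on $n$, and all masses are rational.

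Choose a large $n_0$ such that each wedge's total sector mass $\delta\gamma(L^+)$, and the mass of every leaf other than a sector, is a multiple of $1/n_0$. For a multiple $n$ of $n_0$, use $M=n\delta\gamma(L^+)$ in each wedge. Every sector then has mass $1/n$. Cut all other leaves into pieces of mass $1/n$. Their overlaps stay empty.

There are now exactly $n$ leaves. All overlaps lie in $\{|z|\ge c_1n\sqrt{\log n}\}$, where $c_1>0$ is independent of $n$. This set has Gaussian measure $n^{-c_1^2n^2/2}$.

By Lemma 3, there are $n$ distinct, equally weighted atoms with
$$1-D\le2n^{-c_1^2n^2/2}\le n^{-cn^2},$$
where $c=c_1^2/4$ and $n_0$ is large. As the error in Lemma 3 tends to $0$, the excess cost and variance tend to those of $\nu_w$. So we may assume that $\Delta C<\varepsilon$ and that the variance exceeds $1$. Centering and normalizing preserve $D$ and do not increase $\Delta C$. ∎

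### 3.8 Extension to higher ambient dimensions

Embed the plane isometrically in $\mathbb R^d$. Both routings depend only on the projection of $z$ onto that plane [1, 9], so $D$ and $\Delta C$ are unchanged. Theorem 2 therefore holds in every dimension $d\ge2$, with the same constants.

## 4. Conclusion

Fix $d\ge2$ and $\varepsilon>0$, and consider targets with $n$ equally weighted atoms, unit variance and excess cost at most $\varepsilon$. Along the multiples of $n_0(\varepsilon)$, the infimum of the agreement between exact FM and OT is $\exp(-\Theta(n^2\log n))$. The cost–routing gap of Han and Lee can thus be pushed to almost total disagreement, and no target improves this order.

We have not determined the constant in the exponent, and our $c$ and $n_0$ are not explicit. The examples use clusters at many scales. They describe the worst case of the exact flow, and we make no claim about typical data or learned velocity fields.
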